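# Oracle-Free Smoothed Online Learning of Piecewise Polynomial Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothness of the contexts makes discontinuous models, such as piecewise affine systems, learnable online, but the standard algorithms hand an NP-hard fitting problem to an optimization oracle. We study the cost of doing without the oracle when the labels are a piecewise affine function of the context plus arbitrary zero-mean noise of bounded variance. For any fixed number of pieces and boundaries and $\sigma_{\rm dir}$-directionally smooth contexts, we reach average regret $\epsilon$ in total time $\exp(O(\log^2(1/\sigma_{\rm dir}\epsilon)))$, and we prove a matching statistical query lower bound. The algorithm needs neither the law of the noise nor any separation between the pieces. The guarantee extends to polynomial pieces and boundaries, to prediction in hybrid systems, and to decision making with bandit feedback. For continuous functions, including ReLU networks of fixed size, we obtain a quasi-polynomial bound with no assumption on the law of the contexts.

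## 1 Introduction

Online learning gives guarantees for data that depend on the learner's past actions, but even a threshold on the line cannot be learned against a worst-case adversary. Smoothed online learning removes this obstruction by requiring some randomness in each context (Rakhlin et al., 2011; Haghtalab et al., 2021; Block et al., 2022). Under *directional smoothness* (Block and Simchowitz, 2022), it covers piecewise affine (PWA) functions in high dimension, the standard model for segmented regression and contact dynamics.

Block, Rakhlin and Simchowitz (2023) obtain polynomial regret bounds for piecewise continuous losses with affine or polynomial boundaries. Block, Simchowitz and Tedrake (2023) do so for noisy PWA systems with well-separated pieces. Both count calls to an Empirical Risk Minimization (ERM) oracle, and ERM for PWA models is NP-hard (Lauer, 2015). To our knowledge, the available oracle-free methods for general contexts and noise take time exponential in the dimension or in a power of $1/(\sigma_{\rm dir}\epsilon)$. Does smoothness also make the problem computationally tractable?

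We answer this question for well-specified regression. The problem can be solved in quasi-polynomial time, and no statistical query (SQ) algorithm improves on the order of our exponent. Our learner never fits a PWA model. It makes its errors uncorrelated with all polynomials of logarithmic degree, in coordinates that it rescales using its own past forecasts. The results are as follows.

- In Section 3, we construct polynomials that represent any Boolean function of the signs of their arguments and are negligible wherever the representation can fail.
- In Theorem 1, we give the algorithm and its regret bound. Corollaries 4.1 and 4.2 specialize it to affine and polynomial boundaries.
- In Theorem 2, we remove the smoothness assumption for continuous functions.
- In Section 5, we treat hybrid dynamics and bandit feedback.
- In Theorem 3, we prove the matching SQ lower bound, already for three constant pieces and six hyperplanes.

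Unlike Block, Rakhlin and Simchowitz (2023), we require the conditional mean of the label to lie in the class. Some restriction of this kind is expected, since agnostically learning one halfspace under Gaussian contexts has SQ complexity $d^{\Omega(1/\epsilon^2)}$ (Diakonikolas et al., 2021). Appendix A discusses earlier work, and the remaining appendices contain the proofs.

## 2 Formal Setting and Notation

In round $t\le T$, the learner observes $x_t$ in the unit ball $\mathbb B^n$, where $n\ge2$. It forecasts $v_t\in[-1,1]$ and then observes $y_t\in\mathbb R$. Conditionally on everything up to and including $v_t$, the label $y_t$ has mean $f(x_t)$ and variance at most $\nu^2$, for a fixed unknown $f$. The law of the noise may otherwise depend arbitrarily on the context and the history. We measure
$$\mathrm{Reg}_T=\sum_{t=1}^T(v_t-f(x_t))^2,$$
whose expectation is the expected excess square loss over $f$.

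**Definition 2.1.** A function $f$ on $\mathbb B^n$ is *$(K,M)$-piecewise linear* if there are $\theta_1,\dots,\theta_K\in\mathbb B^n$, unit vectors $w_1,\dots,w_M$, and a map $\pi:\{\pm1\}^M\to[K]$ such that
$$f(x)=\langle\theta_{k(x)},x\rangle,\qquad k(x)=\pi\big(\operatorname{sign}\langle w_1,x\rangle,\dots,\operatorname{sign}\langle w_M,x\rangle\big).$$

Both the argmax and the tournament partitions of Block, Rakhlin and Simchowitz (2023) have this form, up to ties, with $M=\binom K2$. Affine and polynomial models arise by taking $x$ to be a vector of monomials in a raw context $z\in\mathbb B^d$.

**Definition 2.2.** For $\sigma,\beta\in(0,1]$, the contexts are *$(\sigma,\beta)$-smooth* if, for all $t$, all unit vectors $w$ and all $\gamma>0$,
$$\mathbb P(|\langle w,x_t\rangle|\le\gamma)\le(\gamma/\sigma)^\beta.$$

This concerns only marginal laws, so it is weaker than the usual assumption conditional on the past. We will derive it from two standard notions.

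- A vector $z$ is *$\sigma_{\rm dir}$-directionally smooth* if $\langle w,z\rangle$ has density at most $1/\sigma_{\rm dir}$ for every unit $w$.
- It is *$\sigma_{\rm poly}$-polynomially smooth up to degree $r$* if $\mathbb P(|q(z)|\le\eta)\le\eta^{1/j}/\sigma_{\rm poly}$ for all $\eta>0$, all $1\le j\le r$, and all degree-$j$ polynomials $q$ whose top-degree coefficients have unit Euclidean norm.

**Notation.** Throughout, $K,M\ge1$, $m=K+M$, $\epsilon\in(0,1/2]$ and $\sigma_{\rm dir},\sigma_{\rm poly}\le1$. The letters $c,C$ denote absolute constants, and $\operatorname{sign}0=1$. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. Running time counts real arithmetic operations.

## 3 Defensive Forecasting and Damped Sign Polynomials

Our basic primitive is defensive forecasting (Vovk et al., 2005; Vovk, 2006), run in epochs. At the start of an epoch, the learner fixes a continuous feature map $\Phi(x,v)$. In round $t$ it forms
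$$G_t(v)=\sum_s(y_s-v_s)\langle\Phi(x_s,v_s),\Phi(x_t,v)\rangle,$$
where $s$ ranges over the earlier rounds of the epoch. It then plays
$$v_t=\begin{cases}1&\text{if }G_t(1)\ge0,\\-1&\text{if }G_t(1)<0\text{ and }G_t(-1)\le0,\\\text{any }v\in[-1,1]\text{ with }|G_t(v)|\le1&\text{otherwise.}\end{cases}\tag{3.1}$$
In the last case $G_t$ changes sign, so bisection finds such a point. A *test* is a function $h=\langle a,\Phi\rangle$ with $\|a\|\le1$.

**Proposition 3.1.** *Suppose that there are at most $Q+1$ epochs, that the start of each is determined by the preceding rounds, and that $\|\Phi\|\le R$ with $R\ge1$. Choose a test at the start of each epoch, possibly using $f$, and let $h_t$ be the test in force in round $t$. Then*
$$\mathbb E\sum_{t=1}^T(f(x_t)-v_t)\,h_t(x_t,v_t)\le\mathcal E:=R\sqrt{(Q+1)(8+\nu^2)T}.$$

It therefore suffices to find a test with the sign of $f(x)-v$. This sign is a Boolean function of the signs of the boundary forms $\langle w_i,x\rangle$ and of the residuals $\langle\theta_k,x\rangle-v$. If all of these had magnitude at least $\gamma$, the construction of Newman (1964) and Beigel et al. (1995) would give a test with margin $\exp(-O(\log^2(1/\gamma)))$ for fixed $m$.

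Smoothness only makes small boundary forms polynomially rare, so their contribution could overwhelm this margin. The next lemma makes the polynomial much smaller than its margin wherever its sign can be wrong.

**Lemma 3.2.** *Let $m\ge2$ and $\ell\ge1$ be integers, let $\chi:\{\pm1\}^m\to\{-1,0,1\}$, and put $\mu=2^{-11m^3\ell^2}$. There is a polynomial $P$ of degree at most $8m^3\ell$, with $\|P\|_1\le1$, such that for all $\xi\in[-1,1]^m$:*

1. *if $\min_i|\xi_i|\ge2^{-\ell}$, then $\chi(\operatorname{sign}\xi)P(\xi)\ge\mu\,|\chi(\operatorname{sign}\xi)|$;*
2. *if $\min_i|\xi_i|\ge2^{-4m\ell}$, then $\chi(\operatorname{sign}\xi)P(\xi)\ge0$;*
3. *if $\min_i|\xi_i|<2^{-4m\ell}$, then $|P(\xi)|\le2^{-\ell^2}\mu$.*

Both statements are proved in Appendix B. We turn polynomials into tests with the following observation.

**Fact 3.3.** *Suppose $\deg P\le D$, $\|P\|_1\le1$, and $\xi_i=\langle b_i,(1,g)\rangle$ with $\|b_i\|\le1$. Then $P(\xi)=\langle a,(1,g)^{\otimes D}\rangle$ for some $a$ with $\|a\|\le1$.*

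Indeed, each monomial corresponds to a tensor product of vectors $b_i$, padded with the first coordinate vector.

## 4 A Stack of Ellipsoids and Piecewise Polynomial Functions

The residuals are harder to handle than the boundaries. The learner chooses $v_t$ after seeing $x_t$, so smoothness does not keep them away from zero. The forecasts might follow the wrong piece exactly, and the test above is negligible there.

We proceed in two steps. We first force the forecasts to be quasi-polynomially close to *some* piece, and then show that it is the correct piece. Applying Lemma 3.2 directly at that precision would square the exponent. Instead, we gain one bit of precision at a time and rescale after each gain.

Let $\psi(x,v)=(1,x,v)^{\otimes2K}\in\mathbb R^N$, where $N=(n+2)^{2K}$. For a large absolute constant $C_0$, set
$$\ell=\Big\lceil\frac{C_0m^2}{\beta}\log\frac{n}{\beta\sigma\epsilon}\Big\rceil,\quad I=12Km^3\ell^2,\quad D=32m^5\ell,\quad\lambda=\frac{2^{-6I}}{K^2},\quad Q=36N^2I^2.$$
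Given positive definite matrices $\Sigma_0,\dots,\Sigma_I$, define
$$g_i=\Sigma_i^{-1/2}\psi,\qquad\kappa_i=\min\{1,(2-\|g_i\|^2)_+\},\qquad\Phi=\bigoplus_{i=0}^I\kappa_i\,(1,g_i)^{\otimes D}.\tag{4.1}$$
A point $(x,v)$ is *inside level $i$* if $\|g_i(x,v)\|\le1$.

> **Algorithm 1: Defensive Forecasting with a Stack of Ellipsoids**
>
> Initialize $\Sigma_0=\dots=\Sigma_I=\lambda\,\mathrm{Id}$ and $p=Q/(\epsilon T)$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$, forecast $v_t$ by (3.1) with the features (4.1), and observe $y_t$.
> 2. If $(x_t,v_t)$ is not inside every level, let $i$ be the first level that it is not inside. With probability $p$, *store* the point at level $i$ by adding $\psi(x_t,v_t)\psi(x_t,v_t)^\top$ to $\Sigma_i$, and start a new epoch.

**Theorem 1.** *Let $f$ be $(K,M)$-piecewise linear and let the contexts be $(\sigma,\beta)$-smooth. Suppose that*
$$T\ge T_0(\epsilon):=(1+\nu^2)\exp\Big(\frac{C(K+M)^{11}}{\beta^2}\log^2\frac{n}{\beta\sigma\epsilon}\Big).$$
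*Then Algorithm 1 runs in expected time $T^{O(1)}$, with an absolute exponent, and*
$$\mathbb E\sum_{t=1}^T|v_t-f(x_t)|\le9\epsilon T.$$
*In particular, $\mathbb E[\mathrm{Reg}_T]\le18\epsilon T$.*

The proof is in Appendix C, and we have not optimized the power of $K+M$. To sketch it, let $U$ be the product of the $K$ normalized residuals. We show that, with high probability, all points stored at level $i$ satisfy $|U|\le2^{-i}$. This lets us write magnified copies of the residuals as linear functions of $g_i$ with small norm.

Lemma 3.2, applied to these copies, shows that almost every forecast inside level $i$ has $|U|\le2^{-i-1}$. Points are stored so rarely that the exceptions are unlikely to reach level $i+1$. At level $I$ the forecasts lie essentially on the pieces, and one more test shows that they lie on the right ones.

### 4.1 Prediction with Affine Boundaries

**Corollary 4.1.** *Let each $z_t\in\mathbb B^d$ be $\sigma_{\rm dir}$-directionally smooth, and let $f$ be $(K,M)$-piecewise linear in $x=(z,1)/\sqrt2$. Expected average regret $\epsilon$ is attainable in expected time $T^{O(1)}$ whenever*
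$$T\ge(1+\nu^2)\exp\Big(C(K+M)^{11}\log^2\frac1{\sigma_{\rm dir}\epsilon}\Big).$$

For fixed $K,M,\nu$, this is a polynomial-time algorithm with regret $\sigma_{\rm dir}^{-1}Te^{-\Omega(\sqrt{\log T})}$. Distinct pieces may be arbitrarily close.

### 4.2 Prediction with Polynomial Boundaries

**Corollary 4.2.** *Let each $z_t\in\mathbb B^d$ be $\sigma_{\rm poly}$-polynomially smooth up to degree $r$, and let $f$ be $(K,M)$-piecewise linear in $x=(z^\alpha)_{|\alpha|\le r}/\sqrt{r+1}$. The conclusion of Corollary 4.1 holds whenever*
$$T\ge(1+\nu^2)\exp\Big(C(K+M)^{11}r^8\log^2\frac d{\sigma_{\rm poly}\epsilon}\Big).$$

Here both the pieces and the boundaries are polynomials of degree at most $r$. The two corollaries are proved in Appendix D.

### 4.3 Continuous Functions without Smoothness

A continuous PWA function on a convex domain can be written in terms of its pieces using only maxima and minima (Ovchinnikov, 2002). For such functions, the contexts may be fully adversarial.

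**Theorem 2.** *Let $f(x)=F(\langle\theta_1,x\rangle,\dots,\langle\theta_K,x\rangle)$, where $\theta_k\in\mathbb B^n$ and $F$ is built from maxima and minima of its arguments. For arbitrary contexts in $\mathbb B^n$, rule (3.1) with a polynomial kernel attains $\mathbb E[\mathrm{Reg}_T]\le\epsilon T$ in expected time $(nT)^{O(1)}$ whenever*
$$T\ge(1+\nu^2)\exp\Big(\big(CK^4\log(1/\epsilon)\big)^{2^K}\Big).$$

The proof is in Appendix E. Thus ReLU networks with bounded weights and a fixed number of units, of any depth, are learnable under zero-mean noise in time quasi-polynomial in $1/\epsilon$. The bounds from polynomial approximation (Goel et al., 2017), which also allow agnostic labels, are exponential in a power of $1/\epsilon$.

## 5 Hybrid Systems and Decision Making

Consider a system whose next state is a PWA function of its current state and input, plus martingale noise. Suppose that the state-input pair lies in $\mathbb B^d$ and is directionally smooth, and that each coordinate of the dynamics is normalized as in Corollary 4.1. Running one forecaster per coordinate, with accuracy $\epsilon/d$, gives average one-step prediction regret $\epsilon$.

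This is the uncorrupted one-step prediction problem of Block, Simchowitz and Tedrake (2023), without their oracle or separation assumption. The process noise may itself supply the smoothness of the next state, because Definition 2.2 concerns marginal laws.

Theorem 1 also applies when the learner acts and observes only its own cost.

**Corollary 5.1.** *Suppose that the learner observes $(\sigma,\beta)$-smooth contexts, chooses $a_t\in[A]$, and observes a cost with conditional mean $f_{a_t}(x_t)$ and variance at most $\nu^2$. Let each $f_a$ be $(K,M)$-piecewise linear. If $T\ge T_0(\epsilon^2/A^2)$, an algorithm with expected running time $T^{O(1)}$ achieves*
$$\mathbb E\sum_{t=1}^T\Big(f_{a_t}(x_t)-\min_af_a(x_t)\Big)\le11\epsilon T.$$

## 6 A Matching Lower Bound

An SQ algorithm with tolerance $\tau$ accesses a distribution by submitting functions with values in $[-1,1]$ and receiving their means to within $\tau$ (Kearns, 1998). Our lower bound holds for independent and identically distributed data. In that case, averaging the predictors of a low-regret learner yields an accurate estimate of $f$.

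**Theorem 3.** *For all large $d$, there is a family of laws of $(z,y)\in\mathbb B^d\times\{\pm1\}$ with the following properties.*

1. *Under each law, $z$ is $d^{-1}$-directionally smooth, and $f=\mathbb E[y\mid z]$ is $(3,6)$-piecewise linear in $(z,1)/\sqrt2$, with constant pieces.*
2. *Suppose an SQ algorithm with tolerance at least $e^{-c\log^2d}$ returns, for each law in the family, an estimate with $\mathbb E(\hat f-f)^2\le d^{-3}$ with probability at least $2/3$. Then it makes at least $2^{d^{1/3}}$ queries.*

*The same lower bound holds for the functions of Theorem 2 with $K=13$.*

At $\sigma_{\rm dir}=d^{-1}$ and $\epsilon=d^{-3}$, Corollary 4.1 takes time $e^{O(\log^2d)}$, which matches the lower bound up to the constant in the exponent. The lower bound is specific to the SQ model. We do not know the best power of the logarithm in Theorem 2. The proof of Theorem 3 is in Appendix F.

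## A Related Work

**Smoothed Online Learning.** General reductions to ERM appear in Block et al. (2022), Haghtalab et al. (2022) and, for an unknown base measure, Voitovych et al. (2026). Block and Simchowitz (2022) give oracle-free algorithms for linear classification. The closest setting to ours is that of Block, Simchowitz and Tedrake (2023), who obtain regret of order $T^{35/36}$ with an oracle and separated pieces. Theorem 3 is evidence that polynomial guarantees cannot be obtained in polynomial time for the full class that we consider.

**Functions of Halfspaces.** Klivans and Servedio (2008) use rational approximation to learn intersections of a fixed number of halfspaces with margin $\gamma$, in time proportional to $\exp(O(\log^2(1/\gamma)))$. Their labels are Boolean and noiseless, and every example satisfies the margin. Theorem 1 attains the same type of exponent online, with noisy labels, sloped pieces and no hard margin. Lemma 3.2 uses the product construction underlying that work, with enough extra scales to obtain its third property.

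**Algebraic Methods.** The product of the residuals is the hybrid decoupling polynomial of Vidal et al. (2003). The function $\|g_i\|^2$ is a regularized inverse Christoffel function. Marx et al. (2021) use such functions to recover discontinuous graphs, and Henrion et al. (2023) develop the approach further. Assigning a point to the first level at which it is uncertain resembles the layering of Auer (2002), and we bound the size of a level by the usual determinant argument.

**Statistical Query Lower Bounds.** We use the correlation argument of Feldman et al. (2017), the hidden-subspace and moment-correction methods of Diakonikolas et al. (2017), and a theorem of Sherstov (2013). A region with uninformative labels also appears in the multiclass lower bound of Diakonikolas et al. (2025a). Diakonikolas et al. (2025b) give a quasi-polynomial lower bound for two margin halfspaces against correlational queries. Theorem 3 allows general queries and has inverse-polynomial smoothness.

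## B Proofs from Section 3

**Proof of Proposition 3.1.** For each epoch $e$, let $\Theta_e$ be the running sum of $(y_t-v_t)\Phi(x_t,v_t)$ over its rounds. Round $t$ increases $\sum_e\|\Theta_e\|^2$ by
$$2(y_t-v_t)G_t(v_t)+(y_t-v_t)^2\|\Phi(x_t,v_t)\|^2.$$
Since $|f|\le1$, each case of (3.1) gives $(f(x_t)-v_t)G_t(v_t)\le2$. The conditional mean of the increase is therefore at most $4+(4+\nu^2)R^2$. At the end, $\mathbb E\sum_e\|\Theta_e\|^2\le(8+\nu^2)R^2T$.

Let $a_e$ represent the test of epoch $e$. The value $h_t(x_t,v_t)$ is determined before $y_t$, so the quantity to be bounded equals $\mathbb E\sum_e\langle a_e,\Theta_e\rangle$. The Cauchy–Schwarz and Jensen inequalities finish the proof. ∎

**Proof of Lemma 3.2.** Let $J=4m\ell$ and define
$$q(u)=\prod_{j=1}^J(u+2^{-j})^{2m},\qquad\tilde P(\xi)=\sum_{b\in\{\pm1\}^m}\chi(b)\prod_{i=1}^mq(b_i\xi_i).$$
The degree of $\tilde P$ is at most $2m^2J=8m^3\ell$. Since $\|q\|_1=q(1)\le e^{2m}\le2^{3m}$, we have $\|\tilde P\|_1\le2^{4m^2}$.

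For $u\in[2^{-J},1]$, every ratio $|u-2^{-j}|/(u+2^{-j})$ is at most $1$, and one is at most $1/3$. Thus $0\le q(-u)\le9^{-m}q(u)$. If all $|\xi_i|\ge2^{-J}$ and $\chi(\operatorname{sign}\xi)\ne0$, it follows that
$$\chi(\operatorname{sign}\xi)\tilde P(\xi)\ge\big(2-(1+9^{-m})^m\big)\prod_iq(|\xi_i|)\ge\tfrac12\prod_iq(|\xi_i|).$$
When all $|\xi_i|\ge2^{-\ell}$, the right side is at least $\tilde\mu:=2^{-1-8m^3\ell^2}$.

If some $|\xi_i|<2^{-J}$, then
$$q(\pm\xi_i)\le\prod_{j=1}^J2^{-2m(j-1)}=2^{-mJ(J-1)}\le2^{-12m^3\ell^2}.$$
Hence $|\tilde P(\xi)|\le2^{4m^2-12m^3\ell^2}\le2^{-\ell^2}\tilde\mu$, because $4m^3\ell^2\ge4m^2+1+\ell^2$.

Take $P=(\mu/\tilde\mu)\tilde P$. As $\mu/\tilde\mu=2^{1-3m^3\ell^2}\le2^{-4m^2}$, we have $\|P\|_1\le1$. ∎

## C Proof of Theorem 1

Write
$$f_k(x)=\langle\theta_k,x\rangle,\qquad u_k=\frac{f_k(x)-v}2,\qquad U=\prod_{k=1}^Ku_k,\qquad\Delta_{jk}=\frac{\|\theta_j-\theta_k\|}2.$$
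On $\mathbb B^n\times[-1,1]$ we have $|u_k|\le1$ and $|u_j-u_k|\le\Delta_{jk}\le1$. Set
$$\gamma=\sigma\Big(\frac{\epsilon^2}{m^2Q}\Big)^{1/\beta},\qquad B=2K9^K,\qquad\Gamma=2B\sqrt Q.$$
Call $x$ *regular* if $|\langle w_i,x\rangle|\ge\gamma$ for all $i$ and $|u_j-u_k|\ge\gamma\Delta_{jk}$ for all $j,k$. These conditions do not involve $v$. Smoothness and a union bound give
$$\mathbb P(x_t\text{ is not regular})\le m^2(\gamma/\sigma)^\beta=\epsilon^2/Q.\tag{C.1}$$

We have $\log Q=O(K\log n+\log(m\ell))$. The logarithm of $\Gamma(2/\gamma)^{3K}$ is therefore at most $O(\log C_0)\,m^2\beta^{-1}\log(n/\beta\sigma\epsilon)$. For large $C_0$, this gives
$$(\gamma/2)^{3K}/\Gamma\ge2^{-\ell}.\tag{C.2}$$
In particular, $\ell\ge7$, and each of $Q+1$, $I+1$, $N$, $m$ and $1/\epsilon$ is at most $2^\ell$.

Choose the constant in $T_0$ so that $T\ge(1+\nu^2)2^{400m^7\ell^2}$. Then $p\le1$.

### C.1 Magnifying the Residuals

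Call a polynomial $q(x,v)$ *$\rho$-admissible* if both of the following hold:

- $q=\langle a,\psi\rangle$ for some $a$ with $\|a\|\le K\rho^{-3}$;
- $|q|\le B$ at all points of $\mathbb B^n\times[-1,1]$ where $|U|\le\rho$.

For every $\rho\in(0,1]$, the constant $1$ and all unit linear forms in $x$ are $\rho$-admissible.

**Lemma C.1.** *For every $\rho\in(0,1]$, there are polynomials $s_1,\dots,s_K$ and $\tilde u_1,\dots,\tilde u_K$ such that:*

*(a) each of $s_j$, $\rho^{-1/K}s_ju_j$ and $\tilde u_k$ is $\rho$-admissible;*

*(b) $\tilde u_k$ is $u_k$ times a nonnegative polynomial;*

*(c) if $x$ is regular, then $\max_j|s_j|\ge(\gamma/2)^K$;*

*(d) if $x$ is regular and $|U|>\rho/2$, then $\min_k|\tilde u_k|\ge(\gamma/2)^{3K}$.*

*Proof.* The function $\delta\mapsto\prod_k\max(\delta,\Delta_{jk})$ increases continuously from $0$ to $1$ on $[0,1]$, and lies between $\delta^K$ and $\delta$. Let $\delta_j\in[\rho,\rho^{1/K}]$ be the point where it equals $\rho$. Put $a_{jk}=\max(\delta_j,\Delta_{jk})$ and
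$$s_j=\prod_{k:\,\Delta_{jk}>\delta_j}\frac{u_k}{\Delta_{jk}},\qquad\tilde u_k=u_k\sum_{j=1}^K\frac{s_j^2}{a_{jk}}.$$
Claim (b) is immediate.

For (a), note that each $u_k$ is a linear form of norm at most $1$, and that all degrees are at most $2K$. The product of the denominators in $s_j$ is at least $\rho$, and $a_{jk}\ge\rho$. The three polynomials thus have representing tensors of norm at most $\rho^{-1}$, $\rho^{-2}$ and $K\rho^{-3}$, respectively.

Now suppose $|U|\le\rho$. We claim that
$$|s_j|\le3^K,\qquad|s_ju_j|\le3^K\delta_j.\tag{C.3}$$
If $|u_j|\le2\delta_j$, each of the at most $K-1$ factors of $s_j$ has magnitude at most $3$, which proves (C.3). If $|u_j|>2\delta_j$, then $|u_k|>\delta_j$ whenever $\Delta_{jk}\le\delta_j$. Therefore
$$1\ge\frac{|U|}\rho=|s_j|\prod_{k:\,\Delta_{jk}\le\delta_j}\frac{|u_k|}{\delta_j}\ge\frac{|s_ju_j|}{\delta_j}\ge|s_j|,$$
which again proves (C.3). It follows that
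$$|s_ju_k|\le|s_ju_j|+\Delta_{jk}|s_j|\le2\cdot3^Ka_{jk},$$
and so $|\tilde u_k|\le B$. This proves (a).

Let $x$ be regular and let $j$ minimize $|u_j|$. Then $|u_k|\ge|u_k-u_j|/2\ge\gamma\Delta_{jk}/2$ for every $k$, which proves (c).

If $|u_j|\le2^{-K}\delta_j$, then $|u_k|\le2a_{jk}$ for all $k\ne j$, and hence $|U|\le\rho/2$. Under the hypothesis of (d) we therefore have
$$|u_k|\ge\max(2^{-K}\delta_j,\ \gamma\Delta_{jk}/2)\ge(\gamma/2)^Ka_{jk}.$$
Keeping only the $j$-th term in $\tilde u_k$ proves (d). ∎

### C.2 Controlling the Stack

**Lemma C.2.** *At most $Q$ points are ever stored. The expected number of rounds that are not inside every level is at most $\epsilon T$.*

*Proof.* Storing a point at level $i$ multiplies $\det\Sigma_i$ by $1+\|g_i\|^2>2$. Since $\|\psi\|^2\le9^K$, a level holding $b\ge1$ points satisfies
$$b\le N\log_2(1+b9^K/\lambda)\le N(2\sqrt b+7I)\le b/2+2N^2+7NI.$$
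Thus $b\le18N^2I$, and there are $I+1\le2I$ levels. Each round that is not inside every level is stored with probability $p$. The expected number of such rounds is therefore at most $Q/p=\epsilon T$. ∎

The features (4.1) satisfy $\|\Phi\|^2\le(I+1)3^D$. By Lemma C.2 and the lower bound on $T$, Proposition 3.1 applies with
$$\mathcal E\le2^{-199m^7\ell^2}T.\tag{C.4}$$

Call the stack *valid* if, for every $i$, all points stored at level $i$ satisfy $|U|\le2^{-i}$. A round is valid if the stack is valid when it begins. Validity is constant within an epoch. In all applications of Proposition 3.1 below, we use the zero test in invalid epochs.

**Lemma C.3.** *If the stack is valid and $q$ is $2^{-i}$-admissible, then $q/\Gamma=\langle b,g_i\rangle$ for some $b$ with $\|b\|^2\le1/2$. In particular, $|q|/\Gamma\le1$ wherever $\kappa_i>0$.*

*Proof.* Write $q=\langle a,\psi\rangle=\langle\Sigma_i^{1/2}a,g_i\rangle$. Then
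$$\|\Sigma_i^{1/2}a\|^2=\lambda\|a\|^2+\sum_{(x,v)\text{ stored at level }i}q(x,v)^2\le1+QB^2\le\Gamma^2/2.$$
Finally, $\kappa_i>0$ implies $\|g_i\|^2<2$. ∎

**Lemma C.4.** *For $0\le i<I$, the expected number of valid rounds that have a regular context, are inside level $i$, and satisfy $|U|>2^{-i-1}$ is at most $2^{-\ell^2}T$.*

*Proof.* Apply Lemma C.1 with $\rho=2^{-i}$. Apply Lemma 3.2 with $4m^2\ell$ in place of $\ell$ to the function
$$\chi(b,b')=b'_{\pi(b)},\qquad(b,b')\in\{\pm1\}^M\times\{\pm1\}^K.$$
This gives a polynomial $P$ of degree at most $D$, with margin $\mu'=2^{-176m^7\ell^2}$. In a valid epoch, let
$$h=\kappa_i\,P\Big(\frac{\langle w_1,x\rangle}\Gamma,\dots,\frac{\langle w_M,x\rangle}\Gamma,\frac{\tilde u_1}\Gamma,\dots,\frac{\tilde u_K}\Gamma\Big).$$
By Lemma C.3 and Fact 3.3, $h$ is a test, and the arguments of $P$ lie in $[-1,1]$ wherever $\kappa_i>0$.

When no argument vanishes, Lemma C.1(b) shows that $\chi$ evaluates to the sign of $f(x)-v$. Parts 2 and 3 of Lemma 3.2 therefore give, at every point,
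$$(f(x)-v)h\ge-2\cdot2^{-16m^4\ell^2}\mu'.$$

On a round counted in the statement, $\kappa_i=1$. All arguments have magnitude at least $2^{-\ell}$, by regularity, Lemma C.1(d) and (C.2). Also $|f(x)-v|\ge2|U|>2^{-I}$. Part 1 of Lemma 3.2 gives $(f(x)-v)h\ge2^{-I}\mu'$.

By Proposition 3.1, the expected count is at most
$$2^I\mathcal E/\mu'+2^{1+I-16m^4\ell^2}T.$$
The result follows from (C.4) and $I\le12m^4\ell^2$. ∎

**Lemma C.5.** *With probability at least $1-2\epsilon$, the stack is always valid.*

*Proof.* Level $0$ imposes no condition, since $|U|\le1$. The first point to break validity must therefore be stored at some level $i+1$, in a valid round, with $|U|>2^{-i-1}$. By the storage rule, it is inside level $i$. The round either has an irregular context or is counted in Lemma C.4.

The storage coin is independent of these events. By (C.1), the probability of a violation is at most
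$$p\Big(\frac{\epsilon^2T}Q+I2^{-\ell^2}T\Big)=\epsilon+\frac{QI2^{-\ell^2}}\epsilon\le2\epsilon.\qquad∎$$

### C.3 Concluding the Proof

Let $\mu=2^{-11m^3\ell^2}$ and $\eta=2^{-\ell^2}\mu$. Apply Lemma C.1 with $\rho=2^{-I}$, so that $\rho^{1/K}\le\eta$, and put $\bar s_j=s_j/\Gamma$. In a valid epoch, Lemma C.3 gives
$$|\bar s_j|\le1\quad\text{and}\quad|\bar s_ju_j|\le\eta\qquad\text{wherever }\kappa_I>0.\tag{C.5}$$

Fix $j$. Consider the $m$ functions
$$\langle w_i,x\rangle\quad(i\in[M]),\qquad\frac{\langle\theta_k-\theta_j,x\rangle}{\|\theta_k-\theta_j\|}\quad(k\in[K]),$$
replacing the latter by the constant $1$ when $\theta_k=\theta_j$. When none vanishes, their signs determine whether $f(x)-f_j(x)$ is positive, negative or zero. Let $P_j(x)$ be the polynomial of Lemma 3.2 for this three-valued function and parameter $\ell$, evaluated at these $m$ functions divided by $\Gamma$. Then $|P_j|\le1$, and
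$$(f-f_j)P_j\ge-2\eta\ \text{ everywhere},\qquad(f-f_j)P_j\ge\mu|f-f_j|\ \text{ at regular }x.\tag{C.6}$$

In valid epochs, use
$$h=\frac{\kappa_I}K\sum_{j=1}^K\bar s_j^{\,2}P_j.$$
This is a test by Lemma C.3 and Fact 3.3, since $8m^3\ell+2\le D$. Write $f-v=(f-f_j)+2u_j$. Wherever $\kappa_I>0$, (C.5) and (C.6) give $(f-v)\bar s_j^{\,2}P_j\ge-4\eta$ for every $j$.

If in addition $x$ is regular, some $j$ has $|\bar s_j|\ge2^{-\ell}$, by Lemma C.1(c) and (C.2). For this $j$,
$$(f-v)\bar s_j^{\,2}P_j\ge\mu\bar s_j^{\,2}|f-f_j|-2\eta\ge2^{-2\ell}\mu|f-v|-4\eta.$$

Let $\mathcal G$ be the set of valid rounds that have a regular context and are inside level $I$. Proposition 3.1 and (C.4) yield
$$\mathbb E\sum_{t\in\mathcal G}|f(x_t)-v_t|\le\frac{K2^{2\ell}}\mu(\mathcal E+4\eta T)\le5K2^{2\ell-\ell^2}T\le\epsilon T.$$
By (C.1) and Lemmas C.2 and C.5, the expected number of other rounds is at most $4\epsilon T$. Each has error at most $2$, so the total is at most $9\epsilon T$. The regret bound follows from $(f-v)^2\le2|f-v|$.

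It remains to bound the running time. The features enter only through
$$\langle\Phi,\Phi'\rangle=\sum_{i=0}^I\kappa_i\kappa_i'\big(1+\psi^\top\Sigma_i^{-1}\psi'\big)^D,$$
which takes time polynomial in $N,I,D\le T$. The map $v\mapsto\Phi(x,v)$ has Lipschitz constant $2^{O(I+D)}\le T^{O(1)}$. Bisection thus takes $O(\log T+\log(2+\|\Theta_e\|))$ steps, whose expectation is $O(\log T)$ by the proof of Proposition 3.1. ∎

**Remark C.6.** Suppose that a round can be withheld after $v_t$ is computed but before its label and storage coin are drawn. In that case the algorithm makes no update. The theorem then holds for the sum over the remaining rounds. Indeed, the labels retain their conditional mean and variance, the coins remain independent, and (C.1) still bounds the expected number of irregular rounds.

## D Proofs of the Corollaries

**Proof of Corollary 4.1.** Let $w=(w',b)$ be a unit vector. If $\|w'\|\ge1/2$, then $\mathbb P(|\langle w,x\rangle|\le\gamma)\le6\gamma/\sigma_{\rm dir}$. Otherwise,
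$$|\langle w,x\rangle|\ge\frac{\sqrt3-1}{2\sqrt2}>\frac14.$$
The contexts are thus $(\sigma_{\rm dir}/8,1)$-smooth. Each coordinate of $z$ has variance at least $\sigma_{\rm dir}^2/12$, so $d\le12/\sigma_{\rm dir}^2$. Apply Theorem 1 with $\epsilon/18$. ∎

**Proof of Corollary 4.2.** Let $w$ be a unit vector, let $q(z)=\sum_\alpha w_\alpha z^\alpha$, and let $c_j$ be the Euclidean norm of its degree-$j$ coefficients. On $\mathbb B^d$, the degree-$j$ part of $q$ is bounded by $c_j$. Put $\tau=((r+1)\gamma)^{1/(r+1)}$. We claim that
$$\mathbb P(|\langle w,x\rangle|\le\gamma)\le((r+1)\tau)^{1/r}/\sigma_{\rm poly}.$$

We may assume $(r+1)\tau<1$. Choose $j$ to maximize $c_j\tau^{-j}$. Then $c_j\ge\tau^r/\sqrt{r+1}$, and $c_i\le\tau c_j$ for $i>j$. The event implies $|q(z)|\le\tau c_j$, so the truncation of $q$ to degree $j$ has magnitude at most $(r+1)\tau c_j$. This is impossible if $j=0$. For $j\ge1$, polynomial smoothness proves the claim.

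Now apply Theorem 1 with accuracy $\epsilon/18$ and
$$\beta=\frac1{r(r+1)},\qquad\sigma=\frac{\sigma_{\rm poly}^{r(r+1)}}{(r+1)^{r+2}},\qquad n\le(d+1)^r.\qquad∎$$

**Proof of Corollary 5.1.** Run one copy of Algorithm 1 per action, with accuracy $\epsilon^2/A^2$. Choose a uniformly random action with probability $\epsilon$, and otherwise the action with the smallest forecast. Update only the chosen copy.

Each action has conditional probability at least $\epsilon/A$. Remark C.6 therefore gives
$$\mathbb E\sum_{t=1}^T|v_{t,a}-f_a(x_t)|\le9\epsilon T/A$$
for each $a$. A greedy choice has excess cost at most the sum of the $A$ forecast errors, and exploration costs at most $2\epsilon T$ in expectation. ∎

## E Proof of Theorem 2

We may assume $K\ge2$. Define $u_k$ as in Appendix C, so that $f(x)-v=2F(u)$. Set
$$\ell_1=K+3+\lceil\log_2(1/\epsilon)\rceil,\quad\ell_{i+1}=12K^3\ell_i^2,\quad\mu_i=2^{-11K^3\ell_i^2},\quad\eta_i=2^{-\ell_i^2}\mu_i.$$
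Then $2^{-\ell_{i+1}}\le\eta_i$ and $\ell_{K+1}\le(12K^3\ell_1)^{2^K}$. Run (3.1) in one epoch with $\Phi=(1,x,v)^{\otimes8K^3\ell_K}$. The assumption on $T$ gives $\mathcal E\le2^{-\ell_{K+1}}T$, and the running time is bounded as in Appendix C.

For $S\subseteq[K]$ and $b\in\{\pm1\}^S$, let $\chi_S(b)\in\{-1,0,1\}$ be the value of $F$ at the vector equal to $b$ on $S$ and to $0$ elsewhere. Let $S_i(u)=\{k:|u_k|\ge2^{-\ell_i}\}$. The map $F$ is monotone and commutes with every nondecreasing map applied coordinatewise. This has two consequences.

- If $u_S$ has no zero entry and $\chi_S(\operatorname{sign}u_S)\ne0$, then $F(u)$ has that sign. To see this, use monotonicity and the map $\mathbb 1\{\cdot>0\}$ or $-\mathbb 1\{\cdot<0\}$.
- If $|F(u)|\ge2^{-\ell_i}$, then $\chi_S(\operatorname{sign}u_S)\ne0$ for $S=S_i(u)$. Here use the map $\operatorname{sign}(\cdot)\mathbb 1\{|\cdot|\ge2^{-\ell_i}\}$.

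Let $\mathcal N_i$ be the set of rounds with $|F(u)|\ge2^{-\ell_i}$ and $|S_i(u)|\ge i$, and let $n_i=\mathbb E|\mathcal N_i|$. We prove $n_i\le2^{-\ell_i}T$ by downward induction, starting from $n_{K+1}=0$.

For $|S|=i$, let $P_S(u)$ be given by Lemma 3.2 for $\chi_S$, with parameters $K$ and $\ell_i$, and with the arguments outside $S$ set to $1$. It is a test by Fact 3.3. On $\mathcal N_{i+1}$ we have $FP_S\ge-1$.

Outside $\mathcal N_{i+1}$, we claim that $FP_S\ge-\eta_i$. This is clear if $|F|<2^{-\ell_{i+1}}$. It follows from part 3 of the lemma if some $k\in S$ has $|u_k|<2^{-4K\ell_i}$. In the remaining case $S\subseteq S_{i+1}(u)$, and equality holds because the round is outside $\mathcal N_{i+1}$. The two facts above and part 2 then give $FP_S\ge0$.

On $\mathcal N_i\setminus\mathcal N_{i+1}$, the set $S=S_i(u)$ has exactly $i$ elements, and part 1 gives $FP_S\ge2^{-\ell_i}\mu_i$. Summing Proposition 3.1 over all $S$ of size $i$, we obtain
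$$2^{-\ell_i}\mu_i(n_i-n_{i+1})\le2^K(\mathcal E+n_{i+1}+\eta_iT)\le3\cdot2^K\eta_iT.$$
Hence $n_i\le(2^{-\ell_{i+1}}+3\cdot2^{K+\ell_i-\ell_i^2})T\le2^{-\ell_i}T$, which completes the induction.

Since $F(u)$ equals one of the coordinates of $u$, the set $\mathcal N_1$ contains every round with $|F(u)|\ge2^{-\ell_1}$. Therefore $\mathbb E[\mathrm{Reg}_T]\le4n_1+4\cdot2^{-2\ell_1}T\le\epsilon T$. ∎

## F Proof of Theorem 3

We use the following theorem of Sherstov (2013). Every real polynomial that sign-represents the conjunction of two majority functions, on disjoint sets of $n_0$ bits, has degree $\Omega(\log n_0)$.

Fix $k=\lfloor c_0\log d\rfloor$ for a small absolute constant $c_0$.

### F.1 A Planar Instance

Let $\chi(u)=1$ if both coordinates of $u\in\mathbb R^2$ are positive, and $\chi(u)=-1$ otherwise. There is an odd $n_0\le e^{Ck}$ such that no polynomial $q$ of degree at most $k$ has $\chi q>0$ on the grid $\{-n_0,-n_0+2,\dots,n_0\}^2$. Otherwise, substituting two sums of $\pm1$ bits would contradict Sherstov's theorem. By Gordan's theorem of the alternative, some random grid point $X$ satisfies $\mathbb E[\chi(X)q(X)]=0$ for all such $q$.

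For $0<a\le1/2$, let $A_0$ be the law of $a(X+\zeta)/(n_0+1)$, where $\zeta$ is independent and uniform on $[-1/2,1/2]^2$. This law is supported in $[-a,a]^2$, at distance at least $b=a/(2n_0+2)$ from both axes. Its density is at most $((n_0+1)/a)^2$. Conditioning on $\zeta$ shows that
$$\int\chi q\,dA_0=0\qquad\text{whenever }\deg q\le k.\tag{F.1}$$

Let $G$ be the standard Gaussian measure on $\mathbb R^2$, let $S=(-2a,2a)^2$, and let $p_0=G(S)$. Expanding in Legendre polynomials gives
$$\sup_{[-2,2]^2}|q|\le e^{Ck}\|q\|_{L^2([1,2]^2)}\qquad\text{whenever }\deg q\le k.$$
By the Riesz representation theorem, there is a polynomial $\varphi$ of degree at most $k$ such that, for all these $q$,
$$\int_{[1,2]^2}\varphi q\,du=\int_Sq\,dG-p_0\int q\,dA_0.$$
Two applications of the preceding inequality give $\sup_{[1,2]^2}|\varphi|\le2p_0e^{2Ck}$. Since $p_0$ is of order $a^2$, we can choose $a=e^{-C'k}$ so that this is below the Gaussian density on $[1,2]^2$. Then
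$$A=G|_{S^c}+p_0A_0+\varphi\,\mathbb 1_{[1,2]^2}\,du$$
is a probability measure whose moments agree with those of $G$ through degree $k$. It satisfies $dA/dG\le\Lambda$ for some $1\le\Lambda\le e^{O(k)}$. For small $c_0$, each of $\Lambda$, $1/p_0$ and $1/b$ is at most $d^{1/10}$.

Let $f_0=\chi\mathbb 1_S$. Draw $u\sim A$, and then draw $y\in\{\pm1\}$ with mean $f_0(u)/d$. Relative to $G$ times the uniform law on labels, the density is
$$L(u,y)=\frac{dA}{dG}(u)\Big(1+\frac{yf_0(u)}d\Big)\in[0,2\Lambda].$$
By moment matching and (F.1), for each $y$ the function $L(\cdot,y)-1$ is orthogonal in $L^2(G)$ to all polynomials of degree at most $k$.

### F.2 Hiding the Plane

Let $P_0$ be the law of a standard Gaussian $\xi\in\mathbb R^d$ and an independent uniform label. For $V\in\mathbb R^{d\times2}$ with orthonormal columns, let $P_V$ have density $L(V^\top\xi,y)$ relative to $P_0$. Write $h_V=L(V^\top\xi,y)-1$.

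By concentration on the sphere and a union bound, there is a family of $2^{\Omega(\sqrt d)}$ such matrices with $\|V^\top W\|_{\rm op}\le d^{-1/4}$ for distinct members $V,W$. Gaussian conditional expectation acts on Hermite components of degree $j$ through $(V^\top W)^{\otimes j}$. Only degrees above $k$ are present, so in $L^2(P_0)$,
$$\|h_V\|^2\le4\Lambda^2,\qquad|\langle h_V,h_W\rangle|\le4\Lambda^2d^{-(k+1)/4}=:\tau^2/2.$$
Here $\tau=e^{-\Theta(\log^2d)}$.

Fix a query $\phi$ with $|\phi|\le1$. If $J$ members of the family satisfy $\langle h_V,\phi\rangle>\tau$, then Cauchy–Schwarz applied to their sum gives
$$J^2\tau^2\le4\Lambda^2J+J^2\tau^2/2,$$
so $J\le d^{(k+1)/4}$. The same argument applies to $-\phi$. Thus the $P_0$-mean of $\phi$ is within $\tau$ of its $P_V$-mean for all but $2d^{(k+1)/4}$ members.

The hard laws are obtained by conditioning $P_V$ on $\|\xi\|\le2\sqrt d$ and setting $z=\xi/(2\sqrt d)$. The discarded probability is at most $\Lambda e^{-d/2}$, so every query mean changes by at most $\tau$. Each projection of $z$ has density at most $2\Lambda\sqrt d\le d$. The regression function is
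$$f(z)=f_0(2\sqrt d\,V^\top z)/d.$$
It takes three constant values, determined by six hyperplanes. This proves the first property.

### F.3 Concluding the Proof

Consider an algorithm making fewer than $2^{d^{1/3}}$ queries, with tolerance at least $2\tau$. Fix its coins, and answer each query by its $P_0$-mean, extending the query by zero outside the ball. This determines an output $\hat f$, which we may clip to $[-1,1]$. Add the query $y\hat f(z)$, whose $P_0$-mean is zero.

For all but an $o(1)$ fraction of the family, all these answers are legal. For those members, $|\mathbb E[f\hat f]|\le2\tau$, and so
$$\mathbb E(\hat f-f)^2\ge\mathbb Ef^2-4\tau\ge\frac{p_0}{2d^2}-4\tau>d^{-3}.$$
Averaging over the coins shows that some member defeats the algorithm with probability $1-o(1)$. This proves the second property.

Finally, put $\omega(u)=\max\{0,\min\{1,\,2-|u_1|/a,\,2-|u_2|/a\}\}$. On the support of $A$,
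$$f_0(u)=\min\big\{\omega(u),\ \max\{-\omega(u),\ \min(u_1,u_2)/b\}\big\}.$$
The right side is a max-min expression in $13$ affine functions. After substituting $u=2\sqrt d\,V^\top z$ and dividing by $d$, each is a linear form in $(z,1)/\sqrt2$ of norm at most $1$. The same laws therefore lie in the class of Theorem 2. ∎
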